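\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\TV}{TV}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\E{\mathrm{E}}
\def\W{\mathcal{W}}
\def\B{\mathcal{B}}
\def\K{\mathcal{K}}
\def\D{\mathcal{D}}
\def\Gh{\widehat{G}}
\def\Uh{\widehat{U}}
\def\one{\mathbf{1}}
\def\eps{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Space Complexity of Stochastic Nuclear Norm Regularization:\\ Quadratic Memory or Exponentially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a stochastic convex problem with a nuclear norm regularizer can always be solved efficiently in memory comparable to the size of its low-rank solution. The answer is no. There are strongly convex problems over $n\times n$ matrices with a \emph{rank-one} optimum that stochastic proximal gradient descent (SPGD) solves from $O(n)$ samples, while every streaming algorithm needs either $\Omega(n^2)$ bits or $e^{\Omega(n)}$ samples. The algorithm may inspect each sampled loss function in full and is not restricted to gradient queries. For general dimension, rank, accuracy and regularization, we determine the memory threshold up to logarithmic factors. When the threshold is set by the accuracy, we also determine the exponent of the sample complexity below it, up to a constant factor. A second construction shows that $n^{2-\delta}$ bits are needed even when the losses have polynomial size and can be evaluated in polynomial time.
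\end{abstract}

\section{Introduction}
Stochastic first-order methods read one sample at a time and keep little more than the current iterate, which makes them a natural choice when memory is scarce. When the variable is a large matrix, however, even one iterate may not fit. The solution is often much smaller than a generic iterate because it has low rank, and one would like the memory to be governed by the solution.

We study this issue for the problem
\begin{equation}\label{eqn:problem}
\min_{W\in\W}\; F(W)=\E_\xi[f(W;\xi)]+\lambda\|W\|_*,\qquad \W=\{W\in\R^{m\times n}:\|W\|\le R\},
\end{equation}
where $m\ge n$, $\|\cdot\|_*$ is the nuclear norm, and $\|\cdot\|$ is the Frobenius (Euclidean) norm. Each loss $f(\cdot;\xi)$ is $G$-Lipschitz and $\mu$-strongly convex on $\W$, with $\mu=0$ allowed. An optimum of rank $r$ is described by $O((m+n)r)$ numbers. Can it be found with about that much memory and a reasonable number of samples?

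\citet{Avron} attempted this by truncating the iterates of stochastic gradient descent. \citet{Zhang} then proved convergence rates for SPGD with iterates kept in factored form. Their memory is $m+n$ times the largest rank of an iterate, and they left the size of this rank open. Later work approached the size of the solution under further assumptions: an objective that depends on few linear measurements \citep{Yurtsever}, a regular semidefinite program with few constraints \citep{Ding}, or a warm start and a spectral gap \citep{Garber}. The first two methods run their main iteration without storing a primal iterate. Thus, a convincing impossibility result has to cover sketching and dual methods, and cannot be limited to algorithms that query gradients at stored points.

Published memory lower bounds do not settle the question. Those for the oracle model of \citet{Woodworth} give polynomial query bounds \citep{Marsden,Menart}, or become superpolynomial only at superpolynomially small error \citep{Blanchard,Yu}. For linear prediction from random samples, the bounds of \citet{Steinhardt}, \citet{Sharan}, \citet{Brown} and \citet{OpenAI} give a polynomial penalty in the number of samples. Exponential penalties are known for parity learning \citep{Raz} and its generalizations \citep{Garg}. Those problems are hard for statistical queries, whereas (\ref{eqn:problem}) is easy for them \citep{Feldman}.

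In this paper, we prove an exponential penalty for (\ref{eqn:problem}) and locate the amount of memory at which it disappears. For a target error $\eps$, define
\begin{equation}\label{eqn:kstar}
K=\min\left\{\frac{G^2R^2}{\eps^2},\frac{G^2}{\mu\eps}\right\},\qquad
k_*=\min\left\{n,\;rK,\;\frac{G^2}{\lambda^2}\right\},
\end{equation}
where $1/0=\infty$. Once $k_*/r$ exceeds a constant, every algorithm with less than a constant fraction of $(m+n)k_*$ bits needs $e^{\Omega(rk_*)}$ samples. With $(m+n)k_*$ bits, up to logarithmic factors, $O(G^2R^2/\eps^2)$ samples suffice. With memory near the size of the solution, $e^{O(r^2K)}$ samples suffice up to a polynomial factor, which matches the lower bound when $k_*=rK$. Finally, nearly quadratic memory remains necessary for a rank-one problem that SPGD solves in polynomial time.

\section{The Construction}
An \emph{instance} is a distribution of $\xi$ for which the losses are as above and $F$ has a minimizer $W_*$ of rank at most $r$. An \emph{$\eps$-solution} is a matrix $W\in\W$ with $F(W)\le F(W_*)+\eps$. All parameters are known, and we assume $0<\eps\le GR$, $0\le\lambda\le G$ and $0\le\mu\le G/(2R)$. If $\eps>GR$ or $\lambda>G$, the zero matrix is an $\eps$-solution, and $\mu\le G/R$ holds in any instance.

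\begin{definition}[Learner]
An $M$-bit learner has a state $v_t\in\{0,1\}^M$. Given independent samples $\xi_1,\ldots,\xi_T$, it sets $v_t=\phi_t(v_{t-1},\xi_t)$ and outputs a matrix $\psi(v_T)$. The maps $\phi_t$ and $\psi$ are arbitrary measurable functions, and may depend on a random string that is independent of the data.
\end{definition}
This is the branching program model of \citet{Raz}. Memory is counted between samples. The clock, the random string and the computation within a step are free, and the output may have any rank.

Both lower bounds use the following idea. The optimum is indexed by a \emph{secret} $u$, and the stream contains two kinds of samples. The first is a fixed \emph{key} $A$, which confines $u$ to a large set. The second is a fresh \emph{list} $S$, which holds $u$ among exponentially many decoys. The key singles out $u$ from the list, and convexity lets SPGD combine the two through a dense iterate. A learner with less memory can carry neither the key to the next list nor a list to the next key. Hiding information in data too large to store is the principle of the bounded-storage model in cryptography \citep{Maurer,Dziembowski}. Here the adversary is also shown the key again and again.

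\subsection{Hiding the Optimum}\label{sec:hide}
Each secret $u\in\Omega$ indexes a rank-$r$ matrix $X_u$ with $\|X_u\|=1$. We draw a key $A$, and then a secret $u$ from a distribution $P_A$. Given $(A,u)$, each sample is independently equal to $A$ with probability $1/2$, and is otherwise a fresh list drawn from a distribution $Q_u$. Let $\nu$ be a reference distribution on $\Omega$ and $Q=\int Q_u\,d\nu(u)$. We write $\TV$ for total variation distance, and $\phi(Q)$ for the law of $\phi(S)$ when $S\sim Q$.

\begin{lemma}\label{lem:hide}
Suppose that the following conditions hold for some $\alpha,\beta>0$.
\begin{enumerate}
\item[(a)] Every map $\phi$ with at most $2^M$ values satisfies $\int\TV(\phi(Q_u),\phi(Q))\,d\nu(u)\le\alpha\beta$.
\item[(b)] Every $\B\subseteq\Omega$ with $\nu(\B)\le\alpha$ satisfies $\Pr_A[P_A(\B)>\beta]\le2^{-M}\beta$.
\item[(c)] Every matrix $W$ satisfies $\nu\{u:\|W-X_u\|\le1/2\}\le\alpha$.
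\end{enumerate}
Then an $M$-bit learner with $T\ge1$ samples outputs a matrix within distance $1/2$ of $X_u$ with probability at most $5T\beta$.
\end{lemma}

Condition (b) is a sampling property, in the spirit of the one that \citet{Klartag} proved for random subspaces. We need its failure probability to be smaller than $2^{-M}$, and obtain this by drawing many secrets from one key.

\begin{lemma}\label{lem:sample}
Given $A$, make $L$ independent draws $u^1,\ldots,u^L$ from $P_A$. Let $\mathcal H_j$ be the record of the first $j$ draws, which may include their auxiliary randomness but does not include $A$. Let $\mathcal F_j$ be an event determined by $\mathcal H_j$, and let $\mathcal G$ be a set of keys. Suppose that for every $j$,
\[
\Pr[\mathcal F_j\mid A,\mathcal H_{j-1}]\ge1-\beta/2\ \text{ when }A\in\mathcal G,
\qquad
\Pr[\mathcal F_j,\ u^j\in\B\mid\mathcal H_{j-1}]\le\tau .
\]
Then $\Pr[A\in\mathcal G,\ P_A(\B)>\beta]\le(2\tau/\beta)^L$.
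\end{lemma}

\subsection{Encoding by Convex Losses}
We encode the key by a linear function, and a list by the distance to its convex hull. The next lemma shows that together they have a sharp minimum at the secret.

\begin{lemma}\label{lem:sharp}
Let $x,y$ be vectors in a Euclidean space, and let $\K=\conv(\{x\}\cup\K')$ for a random nonempty compact set $\K'$. Suppose that, with probability at least $1/2$, all $x'\in\K'$ satisfy $\|x-x'\|\le D$ and $\ip{y}{x-x'}\ge\Delta>0$. Then, for every $z$,
\[
\|z-x\|\le\frac{D}{\Delta}\ip{y}{x-z}+2\left(1+\frac{D\|y\|}{\Delta}\right)\E[\dist(z,\K)].
\]
\end{lemma}

In both constructions, this lemma yields convex functions $g(\cdot;\xi)$ with
\begin{equation}\label{eqn:sharp}
\E_\xi[g(W;\xi)]-\E_\xi[g(X_u;\xi)]\ge\|W-X_u\|\quad\text{for all }W.
\end{equation}
For scales $\theta,\rho>0$, we then take
\begin{equation}\label{eqn:loss}
f(W;\xi)=\theta\rho\,g(W/\rho;\xi)+\frac\mu2\|W\|^2 .
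\end{equation}
At $\rho X_u$, the function $\frac\mu2\|W\|^2+\lambda\|W\|_*$ has a subgradient of norm at most $\mu\rho+\lambda\sqrt r$. Therefore
\begin{equation}\label{eqn:growth}
F(W)-F(\rho X_u)\ge(\theta-\mu\rho-\lambda\sqrt r)\,\|W-\rho X_u\| .
\end{equation}

\section{Analysis}
We use $c$ and $C$ for positive absolute constants, and put $\Lambda=\log(2mGR/\eps)$. The following theorem is our main result.

\begin{thm}\label{thm:lower}
Suppose $k_*\ge Cr$. There is a random instance, whose optimum is unique and has rank $r$, on which every learner with $M\le c(m+n)k_*$ bits and $T\ge1$ samples finds an $\eps$-solution with probability at most
\[
10\,T\exp(-c\,rk_*).
\]
\end{thm}
For example, take $m=n$, $r=R=\mu=\lambda=1$, $\eps=1/2$ and $G=\sqrt n$. Then $k_*=n$, so a learner needs $\Omega(n^2)$ bits or $e^{\Omega(n)}$ samples. In particular, the rank of the iterates in the space bound of \citet{Zhang} cannot be replaced by the rank of the optimum, for SPGD or for any other method.

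The lists behind Theorem~\ref{thm:lower} are exponentially long. The next theorem shows that the phenomenon does not depend on this.

\begin{thm}\label{thm:efficient}
For every $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds for all large $n$. Let $m=n$, $r=R=\mu=1$, $\lambda\in[0,1]$, $\eps=1/2$ and $G=73n^3$. There is a random instance with these properties.
\begin{enumerate}
\item[(i)] Each sample has $O(n^2\log n)$ bits. From it, the value and a subgradient of the loss at a rational point can be computed with additive error $2^{-p}$, in time polynomial in $p$ and the input length.
\item[(ii)] Every learner with $M\le n^{2-\delta}$ bits and $T\ge1$ samples finds an $\eps$-solution with probability at most $10\,T\exp(-n^{c_\delta})$.
\end{enumerate}
\end{thm}
For a subgradient, the error refers to the subgradient inequality.

We now turn to the sharpness of Theorem~\ref{thm:lower}. Its memory threshold is attained by SPGD combined with a thresholding operator from the family of \citet{Liu}.

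\begin{thm}\label{thm:upper}
There is a learner with $O((m+n)k_*\Lambda^2)$ bits that, on every instance, finds an $\eps$-solution with probability at least $2/3$ from $O(G^2R^2/\eps^2)$ samples.
\end{thm}
On the instances of Theorem~\ref{thm:efficient}, this learner is SPGD with rounding and runs in polynomial time.

The exponent in Theorem~\ref{thm:lower} is attained by a random search over rank-$r$ matrices.

\begin{thm}\label{thm:search}
There is a learner with $O((m+n)r\Lambda)$ bits that, on every instance, finds an $\eps$-solution with probability at least $2/3$ from $(2GR/\eps)^C\exp(Cr^2K)$ samples.
\end{thm}
Suppose $k_*=rK$, $K\ge C$ and $r^2K\ge\log(2GR/\eps)$. Then the optimal number of samples is $\exp(\Theta(r^2K))$ for \emph{every} memory size between $C(m+n)r\Lambda$ and $c(m+n)rK$. It drops to a polynomial once the memory exceeds this range by logarithmic factors. Theorems~\ref{thm:upper} and~\ref{thm:search} are proved in the appendix.

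\subsection{Proof of Lemma~\ref{lem:hide}}
By averaging, we may fix the random string of the learner. Consider a \emph{null} experiment with the same $(A,u)$, in which lists are drawn from $Q$ instead of $Q_u$. Denote its states by $v_t^0$. Given $A$, these states are independent of $u$.

For a step $t$ and a state $v$, let $\Delta_{t,v}(u)$ be the total variation distance between the laws of $\phi_t(v,S)$ under $S\sim Q_u$ and under $S\sim Q$. By (a) and Markov's inequality, the set $\B_{t,v}=\{u:\Delta_{t,v}(u)>\beta\}$ has $\nu(\B_{t,v})\le\alpha$. This set does not depend on $A$. Fix $t$. By (b) and a union bound, with probability at least $1-\beta$ the key satisfies $P_A(\B_{t,v})\le\beta$ for all $2^M$ states $v$. Conditional independence now gives
\begin{equation}\label{eqn:null}
\Pr[u\in\B_{t,v^0_{t-1}}]\le2\beta,\qquad\text{and thus}\qquad \E[\Delta_{t,v^0_{t-1}}(u)]\le3\beta .
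\end{equation}

Couple the two experiments so that they receive the key at the same steps. While their states agree, couple the next states maximally. The probability that they first disagree at step $t$ is at most $\E[\Delta_{t,v^0_{t-1}}(u)]$, so the final states differ with probability at most $3T\beta$.

By (c), the argument for (\ref{eqn:null}) also applies to the sets $\{u:\|\psi(v)-X_u\|\le1/2\}$. Hence the null experiment succeeds with probability at most $2\beta$, and the real one with probability at most $(3T+2)\beta\le5T\beta$.

\subsection{Proofs of Lemmas~\ref{lem:sample} and~\ref{lem:sharp}}
For Lemma~\ref{lem:sample}, let $\mathcal E$ be the event that $\mathcal F_j$ holds and $u^j\in\B$ for all $j$. The second hypothesis gives $\Pr[\mathcal E]\le\tau^L$. If $A\in\mathcal G$ and $P_A(\B)>\beta$, each draw meets both requirements with conditional probability at least $\beta/2$. Thus $\Pr[\mathcal E\mid A]\ge(\beta/2)^L$ for such keys. Comparing the two bounds proves the lemma.

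For Lemma~\ref{lem:sharp}, suppose that the stated event holds and put $e=\dist(z,\K)$. The point of $\K$ nearest to $z$ is $(1-p)x+px'$ for some $p\in[0,1]$ and $x'\in\conv\K'$. Then
\[
\|z-x\|\le e+pD,\qquad \ip{y}{x-z}\ge p\Delta-\|y\|e .
\]
We eliminate $p$ and average over the event. Since $e\ge0$, its conditional mean is at most twice its mean, which gives the claim.

\subsection{Proof of Theorem~\ref{thm:lower}}
Put $k=\lfloor k_*/416^2\rfloor$, so that $k\le n/100\le m/100$. By choosing $C$ large, we may assume that $k/r$ exceeds any fixed constant. Matrices are padded with zeros when their sizes require it.

\paragraph{The distribution.}
A secret is a pair $u=(U,\Gamma)$, where $U\in\R^{m\times r}$ has rank $r$ and $\Gamma\in\R^{k\times r}$ has orthonormal columns. Let
\[
\Uh=U(U^\top U)^{-1/2},\qquad X_u=\Uh\Gamma^\top/\sqrt r .
\]
Under $\nu$, the entries of $U$ are independent $N(0,1/m)$ variables, and $\Gamma$ is independent and uniform.

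The key $A\in\R^{m\times k}$ has independent $N(0,1/m)$ entries, conditioned to lie in the set $\mathcal G$ of matrices with all singular values in $[0.8,1.2]$. Before conditioning, $\Pr[A\in\mathcal G]\ge1-2e^{-m/200}\ge1/2$ \citep[Theorem II.13]{Davidson}. Let $P_A$ be the law of $(A\Gamma,\Gamma)$ for uniform $\Gamma$. A list from $Q_u$ has $N=\lceil e^{mr/10}\rceil$ entries. It contains $u$ at a uniform position, and its other entries are independent draws from $\nu$.

Under $\nu$, each column of $\Uh$, given the earlier ones, is uniform on the unit sphere of a subspace of dimension at least $0.99m$. A uniform unit vector $a$ in dimension $d$ satisfies $\E[e^{\ip{b}{a}}]\le e^{\|b\|^2/(2d)}$. Since $\sqrt r\ip{Y}{X_u}=\ip{Y\Gamma}{\Uh}$, the Chernoff bound gives, for fixed $Y$ and $x>0$,
\begin{equation}\label{eqn:tail}
\Pr\nolimits_\nu\big[\sqrt r\ip{Y}{X_u}\ge x\ \big|\ \Gamma\big]\le\exp\left(-\frac{0.99\,mx^2}{2\|Y\Gamma\|^2}\right).
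\end{equation}

\paragraph{The losses.}
Let $y=A/\sqrt r$, so that $\|y\|\le1.2\sqrt{k/r}$. The secret satisfies $\ip{y}{X_u}=\|A\Gamma\|_*/r\ge0.8$. By (\ref{eqn:tail}) with $Y=A$ and $x=0.6r$, a decoy $w$ has $\ip{y}{X_w}>0.6$ with probability at most $e^{-mr/9}$. So, with probability at least $1/2$, no decoy in a list does. Define
\[
g(W;A)=-20\ip{A}{W}/\sqrt r,\qquad g(W;S)=52\sqrt{k/r}\;\dist\big(W,\conv\{X_w:w\in S\}\big).
\]
Both functions are convex and $52\sqrt{k/r}$-Lipschitz. Lemma~\ref{lem:sharp} with $D=2$ and $\Delta=0.2$ proves (\ref{eqn:sharp}).

In (\ref{eqn:loss}), take $\theta=G\sqrt{r/k}/104$ and $\rho=4\eps/\theta$. The losses are $\mu$-strongly convex, and their Lipschitz constant on $\W$ is at most $G/2+\mu R\le G$. From $k\le k_*/416^2$ we get
\[
\rho\le R,\qquad\mu\rho\le\theta/4,\qquad\lambda\sqrt r\le\theta/4 .
\]
By (\ref{eqn:growth}), the unique optimum is $\rho X_u$, and every $\eps$-solution $W$ has $\|W/\rho-X_u\|\le1/2$. It remains to check the conditions of Lemma~\ref{lem:hide} with
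\[
\delta_0=1/200,\qquad\alpha=e^{-mr/25},\qquad\beta=2e^{-\delta_0rk/16},\qquad M\le\delta_0mk/6400 .
\]

\paragraph{Condition (a).}
If $u\sim\nu$ and $S\sim Q_u$, then $S=(w_1,\ldots,w_N)$ has law $\nu^N$, and $u=w_J$ for an independent uniform index $J$. Because the $w_j$ are independent, the mutual information satisfies
\[
I(\phi(S);u)\le\frac1N\sum_{j=1}^NI(\phi(S);w_j)\le\frac{M\log2}{N}.
\]
By the inequalities of Pinsker and Jensen, the integral in (a) is at most $\sqrt{M/N}\le me^{-mr/20}\le\alpha\beta$.

\paragraph{Condition (b).}
We apply Lemma~\ref{lem:sample} to the \emph{unconditioned} Gaussian key, with $L=\lfloor\delta_0k/(16r)\rfloor\ge\delta_0k/(32r)$ draws $u^j=(A\Gamma_j,\Gamma_j)$. Let $\Pi_j$ project onto the span of the columns of $\Gamma_1,\ldots,\Gamma_{j-1}$. Its rank $p$ is at most $\delta_0k/16$. Put
\[
\Sigma_j=\Gamma_j^\top(I-\Pi_j)\Gamma_j,\qquad B_j=A\Pi_j\Gamma_j,\qquad
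\mathcal F_j=\{\det\Sigma_j\ge e^{-\delta_0r},\ \|B_j\|^2\le2\delta_0r\}.
\]
The earlier draws determine $A\Pi_j$, so $\mathcal H_j$ determines $\mathcal F_j$. For $A\in\mathcal G$, the first requirement in $\mathcal F_j$ implies the second, because
\[
\|B_j\|^2\le1.44\tr(I-\Sigma_j)\le-1.44\log\det\Sigma_j .
\]

If $p=0$, then $\Sigma_j=I$. Otherwise, given $A$ and $\mathcal H_{j-1}$, the variable $\det\Sigma_j$ has Wilks' distribution. That is, it is a product of independent $\mathrm{Beta}(a_i,p/2)$ variables with $a_i=(k-p-i+1)/2\ge k/4$, for $i=1,\ldots,r$ \citep[Section 8.4]{Anderson}. Raising the second parameter to $p$ only increases negative moments. Hence
\[
\E\big[(\det\Sigma_j)^{-k/8}\big]\le\prod_{i=1}^r\prod_{l=0}^{p-1}\frac{a_i+l}{a_i+l-k/8}\le2^{rp}.
\]
By Markov's inequality, for $A\in\mathcal G$ the event $\mathcal F_j$ fails with conditional probability at most $2^{rp}e^{-\delta_0rk/8}\le\beta/2$.

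Next, condition on $\mathcal H_{j-1}$ and $\Gamma_j$ only, and suppose that $\mathcal F_j$ holds. The matrix $A(I-\Pi_j)$ still has its original Gaussian law. So the rows of $A\Gamma_j$ are independent Gaussians with covariance $\Sigma_j/m$, whose means are the rows of $B_j$. Consider the likelihood ratio of this law with respect to the law of $U$ under $\nu$. By Gaussian integration, its second moment is
\[
\det\big(\Sigma_j(2I-\Sigma_j)\big)^{-m/2}\exp\Big(m\tr\big(B_j(2I-\Sigma_j)^{-1}B_j^\top\big)\Big)\le e^{3\delta_0mr},
\]
where we used $2I-\Sigma_j\succeq I$. We apply the Cauchy--Schwarz inequality for fixed $\Gamma_j$, and then Jensen's inequality over $\Gamma_j$, to obtain
\[
\Pr[\mathcal F_j,\ u^j\in\B\mid\mathcal H_{j-1}]\le\sqrt{\nu(\B)}\,e^{1.5\delta_0mr}\le e^{-mr/80}=:\tau .
\]
Since $2\tau/\beta\le e^{-mr/100}$, Lemma~\ref{lem:sample} shows that the conditioned key satisfies
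\[
\Pr[P_A(\B)>\beta]\le2e^{-mrL/100}\le2e^{-\delta_0mk/3200}\le2^{-M}\beta .
\]
The last step uses $r\le m/400$.

\paragraph{Condition (c).}
If $\|W-X_u\|\le1/2$, then $W\ne0$ and $2\ip{W}{X_u}\ge\|W\|^2+3/4\ge\sqrt3\|W\|$. By (\ref{eqn:tail}), this has $\nu$-probability at most $e^{-mr/3}\le\alpha$.

Lemma~\ref{lem:hide} now bounds the success probability by $10Te^{-rk/3200}$, which proves the theorem.

\subsection{Proof of Theorem~\ref{thm:efficient}}
We replace the random list by a randomly relabelled folded Reed--Solomon code \citep{Guruswami}. Search problems built on these codes also appear in quantum separations \citep{Yamakawa,Bouland}, where list recovery drives the lower bound. Here it serves to compute the loss. The lower bound comes from the limited independence of the code, through the following lemma.

\begin{lemma}\label{lem:perm}
Let $|\Sigma|=d\ge2$, and let $\omega$ be a distribution on $\Sigma^s$ under which any $h$ or fewer coordinates are independent and uniform. Let $\pi=(\pi_1,\ldots,\pi_s)$ be independent uniform permutations of $\Sigma$, acting coordinatewise. For $w:\Sigma^s\to[-1,1]$, put
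\[
Y_w(\pi)=\E_{x\sim\omega}[w(\pi(x))]-d^{-s}\sum_{u\in\Sigma^s}w(u).
\]
Then $(\E|Y_w|^L)^{1/L}\le2\big(Cs\sqrt{L/d}\big)^h$ for every $L\ge2\log_2d$.
\end{lemma}

\paragraph{The distribution.}
Fix an even integer $\ell\ge20/\delta$, and let $q$ be the largest prime with $q^{\ell/2+1}\le n$. By Bertrand's postulate, $n\le(2q)^{\ell/2+1}$. All inequalities below are for large $q$. Set $\Sigma=\F_q^\ell$ and
\[
d=q^\ell,\quad k=q^{\ell-4},\quad L=q^{\ell-8},\quad s=\lfloor(q-1)/\ell\rfloor,\quad a=\lfloor q^{1/\ell}\rfloor,\quad h=2\ell a .
\]
Then $s\sqrt d\le n$, $h=o(s)$ and $M\le n^{2-\delta}\le L$.

Let $\gamma$ generate $\F_q^*$. A polynomial $p$ of degree less than $\ell h$ defines a codeword $x\in\Sigma^s$ by
\[
x_i=\big(p(\gamma^{\ell i}),p(\gamma^{\ell i+1}),\ldots,p(\gamma^{\ell i+\ell-1})\big),\qquad i=1,\ldots,s .
\]
The resulting code $\mathcal C$ has $d^h$ words. By interpolation, any $h$ symbols of a uniform codeword are independent and uniform, and they determine the codeword.

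Let $\Omega=\Sigma^s$, with $\nu$ uniform. The key is a table $A\in\Sigma^{s\times k}$ with independent uniform entries. Under $P_A$, each $u_i$ is read from an independent uniform position in row $i$. To sample from $Q_u$, choose $x^*\in\mathcal C$ uniformly, and then choose $\pi$ uniformly subject to $\pi(x^*)=u$. The sample $\pi$ represents the list $\pi(\mathcal C)$. Both $A$ and $\pi$ take $O(sd\log d)=O(n^2\log n)$ bits.

Split each symbol into two halves, each with $\sqrt d$ possible values. Let $u'\in\{0,1\}^{s\sqrt d}$ concatenate the indicator vectors of the first halves of $u_1,\ldots,u_s$, and define $u''$ likewise from the second halves. Put $X_u=u'(u'')^\top/s$, padded to size $n\times n$. This matrix has rank one and norm one.

\paragraph{The losses.}
View the leading part of $W$ as an $s\times s$ array of $\sqrt d\times\sqrt d$ blocks. Let $z(W)\in\R^{s\times\Sigma}$ list the entries of the diagonal blocks, multiplied by $s$. Then $z(X_u)=\one_u$, the indicator vector of $\{(i,u_i):i\le s\}$. Let $y_A$ be the indicator vector of $\{(i,A_{ij}):i\le s,\,j\le k\}$. With $B_1$ and $B_\infty$ the unit $\ell_1$ and $\ell_\infty$ balls, define
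\[
\mathcal N=\frac{s}{10}B_1+\frac1{10k}B_\infty,\qquad \K_\pi=\conv\big(\{\one_w:w\in\pi(\mathcal C)\}\cup\mathcal N\big).
\]
The set $\mathcal N$ is what will make $\K_\pi$ tractable.

We have $\ip{y_A}{\one_u}=s$, while $\ip{y_A}{\cdot}\le s/5$ on $\mathcal N$. A codeword $x\ne x^*$ agrees with $x^*$ in fewer than $h$ places. In the other places, the symbols $\pi_i(x_i)$ are independent and uniform on $\Sigma\setminus\{u_i\}$, so each lies in row $i$ of $A$ with probability at most $k/d=q^{-4}$. Thus some decoy $w$ has $\ip{y_A}{\one_w}>s/2$ with probability at most
\[
d^h\,2^s\,q^{-4(s/2-h)}\le1/2 .
\]
Since $\sqrt{sd}\le k$, all of $\K_\pi$ is within distance $s$ of $\one_u$. Also $\|y_A\|\le n$. Lemma~\ref{lem:sharp} with $D=s$ and $\Delta=s/2$ gives
\begin{equation}\label{eqn:diag}
\|z-\one_u\|\le2\ip{y_A}{\one_u-z}+6n\,\E[\dist(z,\K_\pi)]\quad\text{for all }z .
\end{equation}

To control the other blocks, let $\mathcal L$ be the polytope of entrywise nonnegative matrices that vanish outside the array and satisfy two conditions. First, each diagonal block sums to $1/s$. Second, block $(i,j)$ has the row sums of block $(i,i)$ and the column sums of block $(j,j)$. Every $X_u$ lies in $\mathcal L$. For $Y\in\mathcal L$, let $e_{ij}$ be the mass of block $(i,j)$ outside the support of $X_u$. The second condition gives $e_{ij}\le e_{ii}+e_{jj}$. Bounding the Frobenius norm by the entrywise $\ell_1$ norm, we have
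\[
\|Y-X_u\|\le2\sum_{i,j}e_{ij}\le4s\sum_ie_{ii}=2\|z(Y)-\one_u\|_1\le2n\|z(Y)-\one_u\| .
\]
Take $Y$ to be the point of $\mathcal L$ nearest to $W$. As $z$ is $s$-Lipschitz,
\begin{equation}\label{eqn:offdiag}
\|W-X_u\|\le3n^2\dist(W,\mathcal L)+2n\|z(W)-\one_u\| .
\end{equation}
By (\ref{eqn:diag}) and (\ref{eqn:offdiag}), inequality (\ref{eqn:sharp}) holds for the convex, $24n^3$-Lipschitz functions
\[
g(W;A)=6n^2\dist(W,\mathcal L)-8n\ip{y_A}{z(W)},\qquad g(W;\pi)=24n^2\dist(z(W),\K_\pi).
\]
Take $\theta=3$ and $\rho=1$ in (\ref{eqn:loss}). The losses are $73n^3$-Lipschitz on $\W$. By (\ref{eqn:growth}), the optimum is $X_u$, and every $\eps$-solution is within distance $1/2$ of it.

\paragraph{Proof of (i).}
For a compact convex set $\K$,
\[
\dist(z,\K)=\max_{\|y\|\le1}\Big(\ip{y}{z}-\max_{z'\in\K}\ip{y}{z'}\Big).
\]
If linear functions can be maximized over $\K$ in polynomial time, the ellipsoid method solves this concave problem to exponentially small error in polynomial time. An approximate maximizer $y$ is a subgradient with the same error. For $\mathcal L$, the inner problem is a linear program, so only $\K_\pi$ needs an argument.

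The maximum of $\ip{y}{\cdot}$ over $\mathcal N$ is $s\|y\|_\infty/10+\|y\|_1/(10k)$, and a maximizer is explicit. Let $\mathcal T$ index the $10sk$ largest entries of $y$ in absolute value. Every other entry is at most $\|y\|_1/(10sk)$. Hence, if $\ip{y}{\one_{\pi(x)}}$ exceeds the maximum over $\mathcal N$, then $(i,\pi_i(x_i))\in\mathcal T$ for more than $s/10$ indices $i$. We list all such codewords by the method of \citet{Guruswami}.

Let $b=\lceil q^{1-2/\ell}\rceil\le q$. Since $b^\ell>10sk$, linear algebra finds a nonzero polynomial $\Psi$ in $\ell$ variables, of degree less than $b$ in each, that vanishes at $\pi_i^{-1}(\sigma)$ for all $(i,\sigma)\in\mathcal T$. If $p$ defines one of the codewords we want, then
\[
\Psi\big(p(X),p(\gamma X),\ldots,p(\gamma^{\ell-1}X)\big)
\]
has more than $s/10$ roots and degree at most $\ell^2bh=o(s)$. It is therefore zero. The polynomial $X^{q-1}-\gamma$ is irreducible over $\F_q$ \citep{Guruswami}, and $p(\gamma X)=p(X)^q$ modulo this polynomial. So, in the field $\F_q[X]/(X^{q-1}-\gamma)$, the element $p$ is a root of $\Psi(Y,Y^q,\ldots,Y^{q^{\ell-1}})$. Because $b\le q$, this univariate polynomial is nonzero and has degree less than $d$. Its roots can be found deterministically in time polynomial in $d$ and $q$ \citep{Berlekamp}. Comparing the resulting codewords with the maximizer over $\mathcal N$ solves the linear problem exactly.

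\paragraph{Proof of (ii).}
We check the conditions of Lemma~\ref{lem:hide} with $\alpha=q^{-h}$ and $\beta=2q^{-a}$.

For (a), let $u\sim\nu$ and $\pi\sim Q_u$. Equivalently, $\pi$ is uniform and $u=\pi(x^*)$ for an independent uniform codeword $x^*$. For each value $v$ of $\phi$, let $w_v(u_0)$ be the sign of $\Pr[u=u_0,\phi(\pi)=v]-\nu(u_0)\Pr[\phi(\pi)=v]$. Then
\[
2\int\TV(\phi(Q_u),\phi(Q))\,d\nu(u)=\E\big[Y_{w_{\phi(\pi)}}(\pi)\big]\le\Big(\sum_v\E|Y_{w_v}|^L\Big)^{1/L}\le2^{M/L}\cdot2q^{-2h},
\]
by Lemma~\ref{lem:perm} and $Cs\sqrt{L/d}\le q^{-2}$. As $M\le L$, the integral is at most $2q^{-2h}\le\alpha\beta$.

For (b), apply Lemma~\ref{lem:sample} with $L$ draws, recording the positions that were read, and with $\mathcal G$ the set of all keys. Let $\mathcal F_j$ be the event that fewer than $a$ of the positions in draw $j$ were read before. It fails with conditional probability at most $(sL/k)^a\le\beta/2$. Given the earlier draws and the new positions, all previously unread entries are independent and uniform. We may therefore take $\tau=d^a\alpha=q^{-\ell a}$, and
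\[
\Pr[P_A(\B)>\beta]\le q^{-(\ell-1)aL}\le2^{-M}\beta .
\]

For (c), if $X_u$ and $X_w$ are both within $1/2$ of $W$, then $\ip{X_u}{X_w}\ge1/2$. This forces the first halves of $u_i$ and $w_i$ to agree for at least $s/2$ indices. For fixed $w$, the $\nu$-measure of such $u$ is at most $2^sd^{-s/4}\le\alpha$.

The success probability is thus at most $10Tq^{-a}$. Since $a\ge n^{c_\delta}$ for some $c_\delta>0$, the theorem follows.

\subsection{Proof of Lemma~\ref{lem:perm}}
Let $\vartheta(s,h)$ be the supremum of the $L$-norm $(\E|Y_w|^L)^{1/L}$ over all admissible $\omega$ and $w$. Clearly $\vartheta(s,0)\le2$. If $s\le h$, then $\omega$ is uniform and $\vartheta(s,h)=0$. Suppose $s>h\ge1$. For $\sigma,\sigma'\in\Sigma$, define
\[
B(\sigma,\sigma')=\E_{x\sim\omega}\big[w(\sigma',\pi_2(x_2),\ldots,\pi_s(x_s))\mid x_1=\sigma\big]-d^{1-s}\sum_{u\in\Sigma^{s-1}}w(\sigma',u).
\]
Since $x_1$ is uniform and $\pi_1$ is a bijection, $Y_w=d^{-1}\sum_\sigma B(\sigma,\pi_1(\sigma))$.

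Given $x_1=\sigma$, any $h-1$ of the other coordinates are independent and uniform. So each $B(\sigma,\sigma')$ has $L$-norm at most $\vartheta(s-1,h-1)$. The maximum $B_{\max}$ of their absolute values has $L$-norm at most $d^{2/L}\vartheta(s-1,h-1)\le2\vartheta(s-1,h-1)$.

The mean of $Y_w$ over $\pi_1$ has the same form as $Y_w$, with $\omega$ replaced by its marginal on the last $s-1$ coordinates and $w$ averaged over its first argument. Its $L$-norm is at most $\vartheta(s-1,h)$.

To bound the fluctuation around this mean, fix $\pi_2,\ldots,\pi_s$ and reveal the $d$ values of $\pi_1$ one at a time. A transposition changes $Y_w$ by at most $4B_{\max}/d$, which also bounds the increments of the Doob martingale. By Azuma's inequality, the fluctuation has conditional $L$-norm $O(\sqrt{L/d})\,B_{\max}$. With $\kappa=C\sqrt{L/d}$, we conclude that
\[
\vartheta(s,h)\le\vartheta(s-1,h)+\kappa\,\vartheta(s-1,h-1).
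\]
Induction gives $\vartheta(s,h)\le2\binom sh\kappa^h\le2(s\kappa)^h$.

\section{Conclusion}
We have shown that a low-rank optimum does not make stochastic nuclear norm regularization solvable in small space. Up to logarithmic factors, the memory needed to avoid exponentially many samples is $(m+n)k_*$, which can be the size of a dense matrix even when $r=1$. The bound covers all streaming algorithms, and a nearly quadratic version holds for losses computable in polynomial time. Methods with storage near the size of the solution must therefore use structure beyond convexity and low rank.

Our hard losses are nonsmooth and specially designed, and each list is seen only once. The results do not determine the space complexity of particular problems such as matrix completion, or of algorithms that make several passes over a fixed data set. The exact exponent of the sample complexity when $k_*<rK$ also remains open.

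\appendix

\section{Proof of Theorem~\ref{thm:upper}}
By rescaling, assume $G=R=1$. Let $\mathcal P$ be the projection onto $\W$, and let $\D_\tau$ replace each singular value $\sigma_i$ by $\max(\sigma_i-\tau,0)$. Put $k=\lceil129rK\rceil$ and $\gamma=r/(k-r)\le1/(128K)$. For $Y$ with SVD $\sum_i\sigma_iu_iv_i^\top$, define
\[
\mathcal T[Y]=\sum_{i\le k}(\sigma_i-\sigma_{k+1}/2)\,u_iv_i^\top ,
\]
and let $\mathcal T$ be the identity if $k\ge n$.

We first verify a relative concavity bound of the kind introduced by \citet{Liu}. Let $X=\mathcal T[Y]$, $E=Y-X$ and $\sigma=\sigma_{k+1}$, and let $\Pi$ project onto the column space of $W_*$. The spectral norm of $E$ is at most $\sigma$, and $XE^\top\succeq\frac{\sigma^2}{4}\sum_{i\le k}u_iu_i^\top$. Hence
\begin{equation}\label{eqn:concave}
\begin{split}
\ip{E}{W_*-X}&=\ip{\Pi E}{W_*-X}-\tr\big((I-\Pi)XE^\top\big)\\
&\le\sigma\sqrt r\,\|W_*-X\|-(k-r)\sigma^2/4\le\gamma\|W_*-X\|^2 .
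\end{split}
\end{equation}

\paragraph{The learner.}
Set $W_1=0$, $\eta=\eps/8$ and $T=\lceil16/\eps^2\rceil$. At step $t$, take a subgradient $\Gh_t$ of $f(\cdot;\xi_t)$ at $W_t$ with $\|\Gh_t\|\le1$, and compute
\[
Y_t=W_t-\eta\Gh_t,\qquad X_t=\mathcal T[\D_{\eta\lambda}[Y_t]] .
\]
Round the entries of the thin factors of $\mathcal P[X_t]$ to get a matrix $\widetilde X_t$ within distance $\zeta$ of it. Store these factors, and let $W_{t+1}=\D_\zeta[\widetilde X_t]$. By Weyl's inequality, $\sigma_i(W_{t+1})\le\sigma_i(\mathcal P[X_t])$ for all $i$. Also $\|W_{t+1}-\mathcal P[X_t]\|\le2\sqrt n\,\zeta$. The learner stops at a uniformly random step $t\le T$ and outputs $W_{t+1}$.

\paragraph{The error.}
The matrix $Y_t-\D_{\eta\lambda}[Y_t]$ is a subgradient of $\eta\lambda\|\cdot\|_*$ at $X_t$. Together with (\ref{eqn:concave}), this gives
\[
\ip{Y_t-X_t}{W_*-X_t}\le\eta\lambda(\|W_*\|_*-\|X_t\|_*)+\gamma\|W_*-X_t\|^2 .
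\]
Write $d_t=\|W_t-W_*\|$ and $e_t=\|W_t-X_t\|$. Expanding the inner product, we get
\[
\ip{\Gh_t}{X_t-W_*}+\lambda(\|X_t\|_*-\|W_*\|_*)\le\frac{d_t^2-e_t^2-(1-2\gamma)\|X_t-W_*\|^2}{2\eta}.
\]
Replacing $X_t$ by $W_t$ in the first term costs at most $e_t$. The expected loss at $\mathcal P[X_t]$ exceeds that at $W_t$ by at most $e_t$. Projection increases neither the nuclear norm nor the distance to $W_*$. Using strong convexity and $2e_t-e_t^2/(2\eta)\le2\eta$, we obtain
\[
\E[F(W_{t+1})]-F(W_*)\le\Big(\frac1{2\eta}-\frac\mu2\Big)\E[d_t^2]-\Big(\frac1{2\eta}-\frac\gamma\eta\Big)\E[d_{t+1}^2]+2\eta+\frac\eps4 .
\]
The last term covers rounding when $\zeta=c\eps^2/n$. It also covers errors of that size in the subgradients and the SVD.

Now $\gamma/\eta\le\max(\eps,\mu)/16$, $d_t\le2$ and $d_1\le1$. Averaging over $t$ bounds the expected error by $1/(2\eta T)+3\eps/4\le\eps$. Running the method with $\eps/3$ and applying Markov's inequality gives success probability at least $2/3$.

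\paragraph{The memory.}
We have $\rk(X_t)\le\min(n,k)$. To get a bound in terms of $\lambda$, put $\eta a_{t,i}=\sigma_i(Y_t)-\sigma_i(W_t)$. Mirsky's inequality gives $\sum_ia_{t,i}^2\le1$, and
\[
\sigma_i(W_{t+1})\le\sigma_i(X_t)\le\max\{\sigma_i(W_t)+\eta(a_{t,i}-\lambda),\,0\}.
\]
Suppose $\sigma_i(X_t)>0$, and let $j\le t$ be the last index with $\sigma_i(W_j)=0$. Then $a_{j,i},\ldots,a_{t,i}$ have mean larger than $\lambda$, so their squares have mean larger than $\lambda^2$. In particular, $\sum_{l\le t}a_{l,i}^2/(t-l+1)>\lambda^2$. Summing over $i$ gives $\lambda^2\rk(X_t)\le1+\log T$. The learner thus stores $O((m+n)k_*\Lambda)$ numbers of $O(\Lambda)$ bits each.

\section{Proof of Theorem~\ref{thm:search}}
Again let $G=R=1$. Extend each loss to all matrices by $\min_{V\in\W}\{f(V;\xi)+\|W-V\|\}$. The extension is convex and $1$-Lipschitz, and its value at $W$ is at least $f(\mathcal P[W];\xi)$.

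We work with factors, as in \citet{Burer}. For $Z=\binom UV\in\R^{(m+n)\times r}$, put
\[
\Phi(Z)=\E_\xi[f(UV^\top;\xi)]+\frac\lambda2\|Z\|^2\ \ge\ F(\mathcal P[UV^\top]).
\]
The \emph{balanced factor} of a matrix $W$ of rank at most $r$ is obtained by splitting its SVD evenly between $U$ and $V$. For $W\in\W$, it satisfies $\Phi(Z)=F(W)$.

\paragraph{One stage.}
Let $\eps'\le\rho\le1$. Suppose we hold a matrix in $\W$ of rank at most $r$ within distance $\rho$ of $W_*$. Let $Z_0$ be its balanced factor, and let $Z_*$ be that of $W_*$. For a balanced factor of $W$, the matrix $ZZ^\top$ is twice the positive part of $\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$. Taking the positive part is nonexpansive, so $P=Z_0Z_0^\top$ and $P_*=Z_*Z_*^\top$ satisfy $\|P-P_*\|\le2\sqrt2\rho$. After multiplying $Z_*$ on the right by a suitable orthogonal matrix,
\[
\|Z_0-Z_*\|^2=\tr P+\tr P_*-2\|P^{1/2}P_*^{1/2}\|_*\le\|P^{1/2}-P_*^{1/2}\|^2\le\|P-P_*\|_*\le4\sqrt r\rho=:b .
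\]
The second inequality is that of \citet{Powers}.

Set $\tau=\eps'/(100b)$, $\theta=4r/(\tau\eps')$, $\eta=c\eps'/\sqrt r$ and $T_0=\lceil4b/(\eta\eps')\rceil$. A \emph{run} starts at $Z_0$ and takes at most $T_0$ steps. At $Z$, let $\Gh$ be a subgradient of a fresh loss at $UV^\top$, and put
\[
J=\begin{pmatrix}0&\Gh\\\Gh^\top&0\end{pmatrix},\qquad H=\lambda I+J .
\]
Let $N$ be the part of $-J$ with eigenvalues larger than $\tau$. Since $\|\Gh\|\le1$, we have $0\preceq N\preceq I$, $\tr N\le1/\tau$ and $-N\preceq H+\tau I$. With $\Xi$ a standard Gaussian matrix, compute
\[
Z^+=Z-\eta HZ+\sqrt{\eta/\theta}\,N^{1/2}\Xi .
\]
If $\|Z^+-Z_0\|>3\sqrt b$, the run aborts. Otherwise, we round the entries of $Z^+$ to $O(\Lambda)$ bits, changing $\|Z^+-Z_*\|^2$ by at most $\eta\eps'/4$. While the run continues, $D=Z_*-Z$ satisfies $\|D\|^2\le25b$, and $\|HZ\|^2=O(\sqrt r)$.

Consider the potential $\Psi(Z)=\exp(-\theta\|Z-Z_*\|^2)$, and let $\widetilde D=D+\eta HZ$. Before rounding, Gaussian integration gives
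\[
\begin{split}
\E_\Xi[\Psi(Z^+)]&=\det(I+2\eta N)^{-r/2}\exp\big(-\theta\ip{(I+2\eta N)^{-1}}{\widetilde D\widetilde D^\top}\big)\\
&\ge\exp\big(-\eta r/\tau-\theta\ip{I-\eta N}{\widetilde D\widetilde D^\top}\big).
\end{split}
\]
Furthermore,
\[
\begin{split}
\ip{I-\eta N}{\widetilde D\widetilde D^\top}&\le\|D\|^2+\eta\big(2\ip{HZ}{D}+\ip{H}{DD^\top}+\tau\|D\|^2\big)+O(\eta^2\sqrt r)\\
&\le\|D\|^2-\eta\ip{H}{ZZ^\top-Z_*Z_*^\top}+\eta\eps'/2 .
\end{split}
\]
By convexity, $\E_\xi\ip{H}{ZZ^\top-Z_*Z_*^\top}\ge2(\Phi(Z)-F(W_*))$. We apply Jensen's inequality over $\xi$, use $r/\tau=\theta\eps'/4$, and include the rounding error. This yields
\[
\E[\Psi(Z^+)]\ge e^{\eta\theta\eps'}\Psi(Z)\qquad\text{whenever }\Phi(Z)>F(W_*)+\eps' .
\]

For the analysis, stop the run when it aborts, when it reaches step $T_0$, or when it reaches a \emph{good} point with $\Phi(Z)\le F(W_*)+\eps'$. The stopped process $e^{-\eta\theta\eps't}\Psi(Z_t)$ is a submartingale bounded by one. It starts at a value of at least $e^{-\theta b}$, and ends at a value of at most $e^{-4\theta b}$ in the first two cases. Since $\theta b=6400r^2\rho^2/\eps'^2\ge1$, the run visits a good point with probability at least $e^{-\theta b}/2$.

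Let each run propose $\mathcal P[UV^\top]$ at a uniformly random time in $\{0,\ldots,T_0\}$, or zero if it has aborted by then. The proposal is an $\eps'$-solution with probability at least $p=e^{-\theta b}/(2T_0+2)$. Make $\lceil p^{-1}\log(2/\delta)\rceil$ runs. For each proposal $W$, estimate $F(W)-F(0)$ to within $\eps'$. By Hoeffding's inequality, $O(\eps'^{-2}\log(2/(p\delta)))$ fresh samples per proposal make all estimates correct with probability at least $1-\delta/2$. Keeping only the best proposal so far, we obtain a $3\eps'$-solution of rank at most $r$ with probability at least $1-\delta$. The memory is $O((m+n)r\Lambda)$ bits.

\paragraph{Combining the stages.}
Start from the zero matrix. In stage $j=0,1,\ldots$, use
\[
\rho=2^{-j},\qquad 3\eps'=\eps_j:=\max\{\eps,\ \mu4^{-j}/8\},
\]
and finish after the first stage with $\eps_j=\eps$. In each earlier stage, strong convexity places the result within $2^{-j-1}$ of $W_*$, as the next stage requires. Every stage has $\eps_j\le\rho$ and $\rho^2/\eps_j^2\le8K$, so $\theta b=O(r^2K)$. There are $O(\log(2/\eps))$ stages. Taking $\delta=c/\log(2/\eps)$ proves the theorem.

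\end{document}
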